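# An Elementary Consistency Proof for Cross-Validated Conditional Densities with Categorical and Continuous Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the consistency theorem of Racine & Li (2000) for cross-validated kernel estimators of a conditional density with mixed data. It allows any number of categories and a separate smoothing parameter for each categorical variable. As in their assumptions, the continuous variables share one bandwidth $h\to0$. The theorem is false as printed, and we prove it with four qualifications: the kernel is unimodal, the density of the conditioning variables is bounded, $nh^q\to\infty$ where $q$ counts all continuous variables, and the evaluation point is a continuity (or Lebesgue) point at which the conditioning density is positive. Examples show that none of the four can be deleted. The proof requires no derivatives, no expansion of the criterion and no tail condition, and it does not need to locate the limit of the categorical smoothing parameters.

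## 1 Introduction

A conditional probability density function (CPDF) often has to be estimated from data that are partly categorical and partly continuous. The frequency estimator treats each category separately and so uses few observations at a time. Racine & Li (2000) instead smooth across categories with the kernel of Aitchison & Aitken (1976), choosing the categorical smoothing parameters $\lambda$ and the bandwidth $h$ by a least-squares criterion. Their Theorem 2.1 asserts that the resulting estimator is consistent.

Their argument is a sketch for binary variables with a common $\lambda$. It treats the minimizer of the sample criterion as a minimizer of the true integrated squared error, and it takes the convergence of that error at $\lambda=0$ as known. It also proceeds by showing that the error stays away from zero unless $\lambda\to0$. This can fail, since smoothing over an irrelevant variable need not introduce any bias.

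Our proof rests on two observations. First, the limit of $\hat\lambda$ does not matter. Every $\lambda$ with zero limiting error reproduces the true CPDF, so compactness replaces any analysis of $\hat\lambda$. Second, the criterion itself need not converge. It can diverge where data are sparse, but the terms responsible always favor $\lambda=0$, and can therefore be discarded when we compare $\lambda$ with $0$ at the same bandwidth. What remains is handled by means and variances. The proof is longer than the original sketch because it supplies the steps omitted there. It uses no Taylor expansion, U-statistic decomposition, exponential inequality or entropy bound.

The printed statement has counterexamples, so some repair is unavoidable. We take the kernel to be unimodal and the conditioning density to be bounded. We count all continuous variables in the bandwidth condition, and we evaluate at Lebesgue points where the conditioning density is positive. Removing any one of these conditions makes the theorem false, although we do not claim that they are the weakest possible. The original conditions on derivatives, kernel moments, cell probabilities and positivity of the CPDF are not needed.

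The closest later work is Racine, Li & Zhu (2004) and Hall, Racine & Li (2004); see Li & Racine (2003) for unconditional densities. These papers analyze leave-one-out criteria by asymptotic expansion under smoothness conditions. They obtain rates of convergence, which we do not, and Hall, Racine & Li show that irrelevant variables are smoothed out. Einmahl & Mason (2005) and, for mixed data, Mason & Swanepoel (2015) prove consistency uniformly in the bandwidth by empirical process methods.

Several of our devices are borrowed. The limiting error at fixed $\lambda$ already appears in the sketch of Racine & Li, and the compactness argument follows Wald (1949). Monotone interpolation along a geometric grid is familiar from Etemadi (1981). The cell-counting bound on kernel weights is that of Devroye & Wagner (1980) and Spiegelman & Sacks (1980).

Section 2 defines the estimator and proves the theorem. Section 3 extends it to the leave-one-out criterion when the response is categorical or the regressors are bounded. Section 4 contains the counterexamples, and Section 5 sums up.

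## 2 Establishing Consistency With Mixed Data

### 2.1 Setting and Notation

Let $Z=(Y,X)$, with superscripts $d$ and $c$ marking categorical and continuous parts. The $t$th categorical variable has $c_t$ values, and $J=\prod_tc_t$. The vectors $X^c$ and $Y^c$ have dimensions $r\ge0$ and $s\ge0$, and $q=r+s$. Integrals include summation over categories, empty products equal one, and $\|\cdot\|$ is the norm of $L^2(dy)$.

Write $m(x)$ for the density of $X$, $g(y|x)$ for the CPDF, and $f=gm$ for the joint density. Call $z=(y,x)$ *regular* if $m(x)>0$ and, in every category, $z^c$ is a Lebesgue point of $f$ and $x^c$ is a Lebesgue point of $m$. Points of continuity are Lebesgue points. By Lebesgue's differentiation theorem, almost every $z$ with $m(x)>0$ is regular.

### 2.2 The Kernel Estimator and Its Limit for Fixed $\lambda$

For $0\le\lambda_t\le1/c_t$, the kernel for the $t$th categorical variable equals $1-(c_t-1)\lambda_t$ when its arguments agree and $\lambda_t$ otherwise. This runs from the frequency kernel to the uniform kernel, as Racine & Li describe. (Their Equation (4) agrees with it for $c_t=2$, but is misnormalized for $c_t>2$.)

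Let $\Lambda=\prod_t[0,1/c_t]$, and let $L_\lambda$ be the product of these kernels over whichever variables appear in its arguments. Then $L_\lambda$ is a symmetric stochastic matrix. Its diagonal is constant and is its largest entry, hence at least $1/J$. Similarly, let $W_h(v)=\prod_th^{-1}w(v_t/h)$ in any dimension. For $\theta=(\lambda,h)$ put

$$
\hat f_\theta(z)=\frac1n\sum_{j=1}^nL_\lambda(z^d,Z_j^d)W_h(z^c-Z_j^c),\qquad
\hat m_\theta(x)=\int\hat f_\theta(y,x)\,dy,\qquad
\hat g_\theta=\frac{\hat f_\theta}{\hat m_\theta}.
$$

The corresponding population quantities are

$$
f_\lambda(z)=\sum_uL_\lambda(z^d,u)f(u,z^c),\qquad
m_\lambda(x)=\int f_\lambda(y,x)\,dy,\qquad
g_\lambda=\frac{f_\lambda}{m_\lambda}.
$$

We have $m_\lambda\ge m/J$. Where $m(x)>0$, therefore, $g_\lambda(\cdot|x)$ is a density that depends continuously on $\lambda$, and $g_0=g$. If $g\le M$, then $f_\lambda\le Mm_\lambda$ and so $g_\lambda\le M$.

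### 2.3 Cross-Validated Estimation of $g(Y|X)$

Define the loss $S(\gamma,z)=\|\gamma(\cdot|x)\|^2-2\gamma(y|x)$. The criterion of Racine & Li, given in their Equations (12)–(15), is

$$
CV(\theta)=\frac1n\sum_{i=1}^nS(\hat g_\theta,Z_i).
$$

Observation $i$ is not omitted from $\hat g_\theta$. A minimizer $\hat\theta=(\hat\lambda,\hat h)$ over $\Lambda$ and any set of bandwidths satisfies

$$
CV(\hat\lambda,\hat h)\le CV(0,\hat h)+o_p(1),\tag{1}
$$

and we use no other consequence of minimization.

**Assumption (A1)** The $Z_i$ are i.i.d. copies of $Z$, and $g\le M<\infty$.

**Assumption (A2)** (i) $w$ is a bounded symmetric probability density. (ii) With probability tending to one, $\hat h$ lies in a nonrandom interval $H_n=[a_n,b_n]\subset(0,\infty)$, where $b_n\to0$ and $na_n^q\to\infty$.

**Assumption (A3)** (i) $w$ is nonincreasing on $[0,\infty)$. (ii) $m$ is bounded.

Assumptions (A1) and (A2)(i) are weaker than their counterparts in Racine & Li. Their (A2)(ii) also has a scalar bandwidth, but uses the exponent $p=\dim X$. It implies ours whenever $q\le p$, in particular when $Y$ is categorical. Assumption (A3) is an addition, and admits the Gaussian, Epanechnikov and uniform kernels. If $q=0$ the bandwidth plays no role, and we take $a_n=b_n$.

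**Theorem 2.1** *Let (A1)–(A3) hold, and let $\hat\lambda\in\Lambda$ and $\hat h$ satisfy (1). Then $\hat g_{\hat\theta}(y|x)-g(y|x)=o_p(1)$ at every regular point $(y,x)$.*

**Proof:** Suprema over $\theta$ run over $\Lambda\times H_n$, and are measurable once the probability space is completed. Constants $C$ depend only on $w$, $J$, $q$, $M$ and $\sup m$. Take $n$ so large that $2b_n\le1$. For fixed $\rho\in(1,2]$, the grid of points $h_k=\rho^ka_n\le\rho b_n$, $k\ge0$, satisfies

$$
\sum_k(nh_k^q)^{-1}\to0.\tag{2}
$$

**(i) The density estimators.** We show that

$$
\sup_\theta|\hat f_\theta(z)-f_\lambda(z)|,\qquad
\sup_\theta|\hat m_\theta(x)-m_\lambda(x)|,\qquad
\sup_\theta\|\hat f_\theta(\cdot,x)-f_\lambda(\cdot,x)\|\tag{3}
$$

tend to zero in mean square: the first two at each regular $z$, and all three at $z=Z_1$.

Since $L_\lambda$ averages over finitely many categories, it suffices to treat $\lambda=0$. Fix $z$, and let $N(\phi)$ denote either $|\phi(z)|$ or $\|\phi(\cdot,x)\|$. By (A3)(i), $h^q\hat f_{0,h}$ is nondecreasing in $h$. Thus $\rho^{-q}\hat f_{0,h_k}\le\hat f_{0,h}\le\rho^q\hat f_{0,h_{k+1}}$ on $[h_k,h_{k+1}]$, and

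$$
\sup_{h\in H_n}N(\hat f_{0,h}-f)\le2\rho^q\max_kN(\hat f_{0,h_k}-f)+(\rho^q-1)N(f).\tag{4}
$$

The functions $f$ and $E\hat f_{0,h}$ are bounded by $C$, as are their integrals in $y$. Also $\operatorname{Var}\hat f_{0,h}\le C(nh^q)^{-1}E\hat f_{0,h}$ pointwise. Hence

$$
E\max_kN(\hat f_{0,h_k}-f)^2\le2\sup_{h\le2b_n}N(E\hat f_{0,h}-f)^2+C\sum_k(nh_k^q)^{-1}.\tag{5}
$$

At a Lebesgue point the bias is at most $\int W_1(v)|f(z^d,z^c+hv)-f(z)|\,dv$, which tends to zero: use the Lebesgue property on $|v|\le T$, boundedness of $f$ on $|v|>T$, and let $T\to\infty$. The same holds for $m$. So for almost every $x$, $E\hat f_{0,h}(\cdot,x)\to f(\cdot,x)$ almost everywhere, and the integrals converge too. Scheffé's lemma gives convergence in $L^1(dy)$, and boundedness gives it in $L^2(dy)$.

Now let $n\to\infty$ and then $\rho\downarrow1$ in (4) and (5), and repeat the argument with $Y$ deleted to treat $\hat m$. The first two mean squares in (3) tend to zero at regular points, and the third does so almost everywhere. Taking $\rho=2$ shows that all three are bounded uniformly in $z$ and $n$.

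Deleting $Z_1$ from the sample changes the quantities in (3) by at most $C/(na_n^q)$ and a factor $1-1/n$. The remaining observations are independent of $Z_1$, so dominated convergence proves the claim at $z=Z_1$.

**(ii) Observations with large denominators.** Fix $\eta>0$, and set

$$
B=\Big\{i:\inf_{h\in H_n}\hat m_{0,h}(X_i)<\eta\Big\},\qquad
\delta_i(\theta)=S(\hat g_{\lambda,h},Z_i)-S(\hat g_{0,h},Z_i).
$$

The set $B$ depends only on $\mathbf X=(X_1,\dots,X_n)$. By (i),

$$
\limsup_nE|B|/n\le P\{m(X)\le\eta\}.\tag{6}
$$

For $i\notin B$ we have $\hat m_\theta(X_i)\ge\eta/J$. The identity

$$
\hat g_\theta-g_\lambda=\big\{(\hat f_\theta-f_\lambda)-g_\lambda(\hat m_\theta-m_\lambda)\big\}/\hat m_\theta
$$

then gives $|S(\hat g_\theta,Z_i)-S(g_\lambda,Z_i)|\le C_\eta(\Delta_i+\Delta_i^2)$, where $\Delta_i$ is the sum of the quantities (3) at $Z_i$. By (i), the average of these bounds is $o_p(1)$.

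The uniform law of large numbers states that sample means of a bounded measurable function, continuous in a parameter ranging over a compact Euclidean set, converge almost surely to their expectations, uniformly in the parameter (Jennrich (1969, Theorem 2)). It applies to $S(g_\lambda,Z)$, since $|S(g_\lambda,Z)|\le2M$. Moreover,

$$
I(\lambda):=ES(g_\lambda,Z)-ES(g,Z)=\int(g_\lambda-g)^2m\,dy\,dx,
$$

and $I$ is continuous by bounded convergence. Therefore, uniformly in $\theta$,

$$
\frac1n\sum_{i\notin B}\delta_i(\theta)\ge I(\lambda)-4M\frac{|B|}n-o_p(1).\tag{7}
$$

**(iii) Observations with small denominators.** We claim that, uniformly in $\theta$,

$$
\frac1n\sum_{i\in B}\delta_i(\theta)\ge-C\sqrt{|B|/n}-o_p(1).\tag{8}
$$

If $Y$ is categorical this is immediate, because $|S|\le2$. The rest of this step is needed only when $s>0$.

*Discarding the diagonal terms.* Put $\kappa_{ij}(h)=W_1((X_i^c-X_j^c)/h)$. Then

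$$
\hat g_\theta(y|X_i)=\sum_jP_{ij}L_\lambda(y^d,Y_j^d)W_h(y^c-Y_j^c),\qquad
P_{ij}=\frac{L_\lambda(X_i^d,X_j^d)\kappa_{ij}(h)}{\sum_lL_\lambda(X_i^d,X_l^d)\kappa_{il}(h)}.
$$

Let $P_{ij}^0$ be the weights at $\lambda=0$, and let $\gamma=\hat g_{0,h}(\cdot|X_i)$. The terms above with $Z_j^d=(y^d,X_i^d)$ sum to $\tau\gamma(y)$, where $\tau\in[0,1]$ does not depend on $y$. Thus $\hat g_\theta(\cdot|X_i)=\tau\gamma+\psi$ with $\psi\ge0$, and $\psi(Y_i)$ contains no term with $j=i$. Since $\|\tau\gamma+\psi\|^2\ge\tau^2\|\gamma\|^2$ and $1-\tau^2\le2(1-\tau)$,

$$
-\delta_i(\theta)\le2(1-\tau)\big\{\|\gamma\|^2-\gamma(Y_i)\big\}+2\psi(Y_i).
$$

Expand $\|\gamma\|^2$ as a double sum. Because $w$ is largest at zero, its diagonal satisfies

$$
\sum_j(P_{ij}^0)^2\int W_h^2\le P_{ii}^0W_h(0)\le\gamma(Y_i).
$$

Only pairs of distinct observations remain:

$$
-\delta_i(\theta)\le2\sum_{j\ne l}P_{ij}^0P_{il}^0(W_h*W_h)(Y_j^c-Y_l^c)+2\sum_{j\ne i}P_{ij}W_h(Y_i^c-Y_j^c).\tag{9}
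$$

Take $\rho=2$ and fix a block $h_k\le h\le2h_k$. Unimodality gives $(w*w)(v)\le2w(v/2)$, so both $W_h$ and $W_h*W_h$ are at most $8^sW_{4h_k}$ on the block. For $j\ne i$, let $V_{ij}$ be the supremum of $P_{ij}$ over $\Lambda$ and the block, and let $V_{ii}=1$. By (9), throughout the block,

$$
-\frac1n\sum_{i\in B}\delta_i(\theta)\le CU_k,\qquad U_k=\frac1n\sum_{j\ne l}A_{jl}\xi_{jl},\tag{10}
$$

where $A_{jl}=\sum_{i\in B}V_{ij}V_{il}$ and $\xi_{jl}=W_{4h_k}(Y_j^c-Y_l^c)$.

*Bounding the weights.* Write $\sigma_i=\sum_jV_{ij}\ge1$. We show that, for every configuration $\mathbf X$,

$$
\max_j\sum_iV_{ij}\le C,\qquad\sum_i\sigma_i^4\le Cn.\tag{11}
$$

For a category $u$ of $X^d$, define

$$
D_i=\sum_{l:\,X_l^d=X_i^d}\kappa_{il}(h_k),\qquad
D_{iu}(h)=\sum_{l:\,X_l^d\in\{X_i^d,u\}}\kappa_{il}(h),\qquad
R_{ij}=\frac{\kappa_{ij}(2h_k)}{D_i}.
$$

Since $L_\lambda$ is largest on its diagonal, $P_{ij}\le\kappa_{ij}(h)/D_{iu}(h)\le R_{ij}$ when $X_j^d=u$.

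Choose $\beta>0$ with $w(\beta)>0$. Divide the range of $X$ into cells, each a category times a lattice cube of side $\beta h_k$. If $X_i$ lies in a cell $Q$ containing $n_Q$ observations, then $D_i\ge w(\beta)^rn_Q$. Hence

$$
\sum_iR_{ij}\le w(\beta)^{-r}\sum_Q\sup_{x\in Q}W_1\Big(\frac{x^c-X_j^c}{2h_k}\Big)\le w(\beta)^{-r}J\,\{3w(0)+2/\beta\}^r,
$$

where the last step compares the sum in each coordinate with $\int w=1$. This proves the first part of (11). It also shows that $R_i=\sum_jR_{ij}\ge1$ satisfies $\sum_iR_i\le Cn$.

Next, $1\le D_{iu}(h)/D_i\le R_i$ on the block. Split the block into the at most $1+\log_2R_i$ nonempty sets on which $2^e\le D_{iu}(h)/D_i<2^{e+1}$ for an integer $e$. All the $\kappa_{ij}$ are nondecreasing in $h$, so sums and suprema commute, and on each such set

$$
\sum_{j:\,X_j^d=u}\sup_h\frac{\kappa_{ij}(h)}{D_{iu}(h)}\le\frac{\sup_hD_{iu}(h)}{2^eD_i}\le2.
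$$

Thus $\sigma_i\le1+2J(1+\log_2R_i)$. It follows that $\sigma_i^4\le CR_i$, which proves (11).

*Mean and variance.* Put $\alpha_j=\sum_{l\ne j}A_{jl}\le\sum_{i\in B}V_{ij}\sigma_i$. By (11) and the Cauchy–Schwarz inequality,

$$
\sum_j\alpha_j\le\sum_{i\in B}\sigma_i^2\le C\sqrt{n|B|},\qquad
\sum_j\alpha_j^2\le C\sum_{i,j}V_{ij}\sigma_i^2=C\sum_i\sigma_i^3\le Cn.
$$

Given $\mathbf X$, the $A_{jl}$ are constants and the $Y_j^c$ are independent with densities at most $JM$. So $E(\xi_{jl}|\mathbf X)\le JM$, while $0\le\xi_{jl}\le Ch_k^{-s}$. Two of the $\xi_{jl}$ have conditional covariance zero unless they share an index, and then it is at most $Ch_k^{-s}$. Consequently

$$
E(U_k|\mathbf X)\le C\sqrt{|B|/n},\qquad
\operatorname{Var}(U_k|\mathbf X)\le\frac C{n^2h_k^s}\sum_j\alpha_j^2\le\frac C{nh_k^q}.
$$

Chebyshev's inequality and (2) give $\max_k|U_k-E(U_k|\mathbf X)|=o_p(1)$. Together with (10), this proves (8).

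**(iv) Compactness.** Add (7) and (8) at $\theta=\hat\theta$ and use (1). This yields $I(\hat\lambda)\le C\sqrt{|B|/n}+o_p(1)$, with $C$ independent of $\eta$. By (6) and Markov's inequality, for each $\epsilon>0$,

$$
\limsup_nP\{I(\hat\lambda)>\epsilon\}\le C\epsilon^{-2}P\{m(X)\le\eta\}.
$$

Letting $\eta\downarrow0$ shows that $I(\hat\lambda)=o_p(1)$.

Let $z=(y,x)$ be regular. If $I(\lambda)=0$, then $f_\lambda m-fm_\lambda$ vanishes almost everywhere. Sums and products of bounded functions preserve Lebesgue points, so it also vanishes at $z$. That is, $g_\lambda(y|x)=g(y|x)$.

The continuous function $I$ is therefore bounded away from zero on the compact set $\{\lambda:|g_\lambda(y|x)-g(y|x)|\ge\epsilon\}$. Hence $g_{\hat\lambda}(y|x)-g(y|x)=o_p(1)$. Finally, (i) and $m_\lambda(x)\ge m(x)/J>0$ give $\hat g_{\hat\theta}(y|x)-g_{\hat\lambda}(y|x)=o_p(1)$. ∎

## 3 Leaving One Observation Out

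Let $\hat g_{\theta,-i}$ be the estimator computed without $Z_i$, with $0/0=0$, and let $CV^-(\theta)=n^{-1}\sum_iS(\hat g_{\theta,-i},Z_i)$.

**Corollary 3.1** *If $Y$ is categorical or $X^c$ is bounded, Theorem 2.1 also holds with $CV^-$ in place of $CV$ in (1).*

**Proof:** We have

$$
\hat g_\theta(y|X_i)=(1-P_{ii})\,\hat g_{\theta,-i}(y|X_i)+P_{ii}L_\lambda(y^d,Y_i^d)W_h(y^c-Y_i^c).
$$

The two estimators thus differ by at most $P_{ii}w(0)^sh^{-s}$. Each integrates to at most one, so their losses differ by at most four times this amount.

With the cells of side $\beta a_n$ from step (iii), $P_{ii}\le C/n_Q$ for $X_i\in Q$ and all $h\ge a_n$. So $\sum_iP_{ii}$ is at most $C$ times the number of occupied cells. For any $T>0$ it follows that

$$
\sup_\theta|CV(\theta)-CV^-(\theta)|\le\frac{C_T}{na_n^q}+\frac{C\,\#\{i:|X_i^c|>T\}}{na_n^s}.
$$

If $X^c$ is bounded, the last term vanishes for large $T$. If $s=0$, its expectation is $CP(|X^c|>T)$, which is arbitrarily small. In either case the supremum is $o_p(1)$, so (1) for $CV^-$ implies (1) for $CV$. ∎

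## 4 Examples

Each example below satisfies the assumptions printed in Racine & Li (2000), with $H_n$ consisting of a single bandwidth. Each violates just one of our four qualifications, and in each the estimator is inconsistent at a point where $g(y|x)>0$. We write $\varphi$ for the standard normal density.

### 4.1 Using a Kernel That Is Not Unimodal

Let $w(v)=v^2\varphi(v)$ and $h=n^{-1/6}$. Let $X$, $Y^c$ and $Y^d$ be independent scalars, with $Y^c$ standard normal and $Y^d$ Bernoulli with mean $1/3$. Let $m$ be smooth, positive and bounded, with $m(x)=1/(x\log^2x)$ for large $x$.

Here $P_{ii}=0$, and the weights do not depend on $\lambda$. The part of $CV$ involving pairs of distinct responses is bounded, uniformly in $\lambda$, by a variable with bounded expectation. Hence

$$
CV(\lambda,h)=T_n\{\lambda^2+(1-\lambda)^2\}+O_p(1),\qquad T_n=\frac{\int w^2}{nh}\sum_{i,j}P_{ij}^2.
$$

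With probability tending to one, at least $n/(3\log n)$ of the $X_i$ exceed $n^2$. These are also at least one unit apart with probability tending to one, since the expected number of closer pairs is $O(\log^{-3}n)$.

For $a\ge1$, $b\ge a+1$ and large $n$, we have $w(b/h)\le4e^{-1/h^2}w(a/h)$, and $ne^{-1/h^2}\to0$. Each of these observations, apart from the smallest two, therefore puts weight $1-o(1)$ on its immediate neighbors, and so has $\sum_jP_{ij}^2\ge1/3$.

Thus $T_n$ is at least of order $1/(h\log n)$ and diverges, which forces $\hat\lambda\to1/2$ in probability. At $y^d=1$ the estimator converges to $\varphi(y^c)/2$, whereas $g=\varphi(y^c)/3$.

The same calculation applies to $CV^-$ with $w=\varphi$. The additional hypothesis of Corollary 3.1 therefore cannot be deleted either.

### 4.2 Allowing an Unbounded Conditioning Density

Let $r=7$, $w(v)\propto(1+|v|)^{-6}$ and $h=n^{-1/8}$, and let $Y$ be Bernoulli with mean $1/2$. Given $Y=0$, let $X$ be uniform on the unit ball. Given $Y=1$, let $X$ be spherically symmetric about $x_*=(10,0,\dots,0)$, with $P(|X-x_*|\le t\mid Y=1)=t^{1/2}$ for $t\le1$.

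Observations with $Y=0$ contribute $O_p(1)$ to $\hat m_\theta(0)$. Those within $h$ of $x_*$ contribute at least of order $h^{-7}h^6h^{1/2}$, which diverges. So $\hat g_\theta(0|0)\le1/2+o_p(1)$ uniformly in $\lambda\in[0,1/2]$, although $g(0|0)=1$.

### 4.3 Counting Only the Conditioning Variables

Let $X$ and $Y$ be independent standard normal variables, let $w$ be uniform on $[-1,1]$, and let $h=n^{-2/3}$. Then $nh^p=nh\to\infty$, but $nh^2\to0$. With probability tending to one no observation lies in $[-h,h]^2$, and $\hat g(0|0)=0$.

### 4.4 Evaluating at a Point That Is Not Regular

Let $X$ and $Y$ be independent and uniform on $[0,1]$, with $w=\varphi$ and $h=n^{-1/6}$. Half of the kernel's mass at $y=0$ lies outside the support of $Y$. Hence $\hat g(0|1/2)\to1/2$ in probability, while $g(0|1/2)=1$.

## 5 Conclusion

Under (A1)–(A3), consistency of the Racine–Li estimator at regular points follows from a single comparison between the selected estimator and the frequency estimator at the same bandwidth. Where data are plentiful, the difference in their losses approximates the limiting error $I(\lambda)$. Where data are sparse, smoothing across categories can gain very little. Hence $I(\hat\lambda)$ tends to zero, and compactness gives consistency whether or not $\hat\lambda$ converges. The argument does not provide rates, and it does not address separately selected bandwidths for the continuous variables.
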